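# PAVE: A Nested Probabilistic Estimator for Solving Markov Decision Processes in Sample-Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the Probabilistic Anchored Value Estimator (PAVE) for Markov decision processes (MDPs). It nests resets and cheap corrections over logarithmically many time scales, on a random schedule that resembles the coin flip of the PAGE gradient estimator. Consider an MDP with $N$ state-action pairs and effective horizon $H=1/(1-\gamma)$. Given a generative model, PAVE finds an $\epsilon$-optimal policy in $\widetilde O(NH^3/\epsilon^2)$ time and samples, with $\widetilde O(N)$ memory, for every $\epsilon\in(0,H)$. This matches the sample lower bound, which earlier running-time and model-free guarantees reached only for $\epsilon=O(\sqrt H)$. When the transition matrix $P$ is known, PAVE takes $\widetilde O(\mathrm{nnz}(P)+NH)$ time, improving on both $\widetilde O(\mathrm{nnz}(P)+NH^2)$ and $\widetilde O(\mathrm{nnz}(P)+\sqrt{\mathrm{nnz}(P)N}\,H)$. The method also adapts to the span of the optimal value function. As a consequence, it solves average-reward MDPs with bias span at most $B$ in near-optimal time $\widetilde O(NB/\epsilon^2)$.

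## 1. Introduction

Markov decision processes are the basic model of planning and reinforcement learning (Puterman, 1994). The number of samples needed to solve one is known up to logarithmic factors. It has remained open whether an MDP can always be solved in roughly the time needed to draw those samples, and whether this can be done without storing them.

### 1.1 The problem

A discounted MDP has a finite state set $\mathcal S$, a nonempty set of actions at each state, and $N$ state-action pairs in total. Each pair $z=(s,a)$ has a known reward $r(z)\in[0,1]$ and a distribution $P_z$ over next states. Given a discount factor $\gamma\in(0,1)$, the value $v^\pi$ of a policy $\pi$ and the optimal value $v^*$ are defined by

$$v^\pi(s)=r(s,\pi(s))+\gamma P_{s,\pi(s)}v^\pi,\qquad v^*(s)=\max_a\{r(s,a)+\gamma P_{s,a}v^*\}.$$

We seek an *$\epsilon$-optimal policy*, meaning one with $\|v^*-v^\pi\|_\infty\le\epsilon$. All values lie in $[0,H]$, where $H:=1/(1-\gamma)$, so the full range of accuracies is $0<\epsilon<H$.

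In the *offline* problem, $P$ is given as a list of its $\mathrm{nnz}(P)$ nonzero entries. In the *generative* problem, we may only draw independent samples from any chosen $P_z$.

### 1.2 Time and sample complexity

Value iteration solves the offline problem in $\widetilde O(\mathrm{nnz}(P)H)$ time. Sidford et al. (2018a) used variance reduction to obtain $\widetilde O(\mathrm{nnz}(P)+NH^3)$. Jin et al. (2024) reduced $H^3$ to $H^2$ by estimating successive differences and truncating each step. Trading exact products against samples gives $\widetilde O(\mathrm{nnz}(P)+\sqrt{\mathrm{nnz}(P)N}\,H)$ (Jin et al., 2025). Interior-point methods (Lee & Sidford, 2014; van den Brand et al., 2021) depend only logarithmically on $H$, but carry additional powers of $|\mathcal S|$.

The generative problem requires $\Omega(NH^3/\epsilon^2)$ samples (Azar et al., 2013). Solving an empirical MDP attains this bound, up to logarithms, for $\epsilon\le\sqrt H$ (Agarwal et al., 2020). After a perturbation it does so for all $\epsilon$ (Li et al., 2020). These *model-based* methods must store the empirical MDP and then solve it.

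*Model-free* methods use only $\widetilde O(N)$ memory. Optimal sample bounds for such methods were first proved for $\epsilon\le1$ (Sidford et al., 2018b; Wainwright, 2019). Jin et al. (2024) attained the optimal time and sample bounds for $\epsilon=O(\sqrt H)$.

## 2. Our Contributions

The results above leave open the range $\sqrt H\ll\epsilon<H$. It contains the natural task of losing at most one percent of the largest possible value. For that task, $\widetilde O(NH)$ samples suffice. However, the best time bound linear in $N$ is $\widetilde O(NH^{3/2})$, and the best model-free sample bound is $\widetilde O(NH^2)$.

**Table 1.** Cost of finding an $\epsilon$-optimal policy, without logarithmic factors. The earlier bounds are the best known to us, and the latest dates from 2025.

| Problem | Algorithm or lower bound | Time | Samples | Model-free |
|---|---|---|---|---|
| Offline | Sidford et al. (2018a) | $\mathrm{nnz}(P)+NH^3$ | – | – |
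| Offline | Jin et al. (2024) | $\mathrm{nnz}(P)+NH^2$ | – | – |
| Offline | Jin et al. (2025) | $\mathrm{nnz}(P)+\sqrt{\mathrm{nnz}(P)N}\,H$ | – | – |
| Offline | **PAVE** | $\mathrm{nnz}(P)+NH$ | – | – |
| Generative | Sidford et al. (2018b) | $N(H^3/\epsilon^2+H^3)$ | same as time | yes |
| Generative | Jin et al. (2024) | $N(H^3/\epsilon^2+H^2)$ | same as time | yes |
| Generative | Li et al. (2020), with the solver in row 3 | $N(H^3/\epsilon^2+H^{5/2}/\epsilon)$ | $NH^3/\epsilon^2$ | no |
| Generative | **PAVE** | $NH^3/\epsilon^2$ | $NH^3/\epsilon^2$ | yes |
| Generative | Lower bound | $NH^3/\epsilon^2$ | $NH^3/\epsilon^2$ | – |

We close both gaps with one algorithm.

- For generative problems, PAVE is model-free, and its time and sample complexities are optimal up to logarithms over the full range of accuracies (Theorem 2 and Corollary 2).
- For offline problems, PAVE runs in $\widetilde O(\mathrm{nnz}(P)+NH)$ time (Theorem 1). Beyond reading the input, this is what value iteration costs on a *deterministic* MDP.
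- PAVE becomes faster when $v^*$ has small span, without being told the span (Theorem 3). This yields a near-optimal algorithm for average-reward MDPs (Corollary 3).

### 2.1 The PAVE value estimator

PAGE (Li et al., 2021) tracks an expectation along a slowly moving sequence. A coin decides whether to recompute the estimate or to add a sampled difference to the previous one. The error accumulated between resets is then charged to the progress of the method itself.

Here the expectation is $Pv^t$, and one sampled next state evaluates a difference of two value vectors. Suppose that values move by at most $\eta$ per step and that we need accuracy $\eta$. A direct use of PAGE with reset probability $p$ needs about $1/p$ samples per pair per step. The best $p$ gives a cost of $\sqrt{\mathrm{nnz}(P)N}$ per step, which only recovers the third row of Table 1.

In PAVE, two ingredients make the cost per pair polylogarithmic.

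**Nested resets.** Over $\ell$ steps, the change in value has size at most $\eta\ell$, so its variance could be of order $\eta^2\ell^2$. Lemma 2 shows that, averaged along an optimal policy, the variance is only $O(\eta^2\ell)$. A correction spanning $\ell$ steps therefore needs about $\ell$ samples, and we can afford resets at every scale.

We give step $t$ a random level $j_t$ and correct from the latest earlier step of level at least $j_t$. Among the steps of level at least $j$, a fair coin thus chooses between a correction from the previous such step and a reset supplied by a coarser level. Every level below the top resembles PAGE with $p=1/2$.

**Equalized errors.** Truncated updates can preserve the largest error ever made at a state, whereas Lemma 2 controls only sums of variances. Each pair therefore spends its samples in proportion to estimated variance. Its largest error is then bounded through its total variance.

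The parameters are

$$K=\Big\lceil\log_2\frac H\epsilon\Big\rceil,\qquad T=\lceil4H\rceil+1,\qquad J=\lceil\log_2T\rceil,\qquad \Lambda=(J+1)T,$$

$$\iota=\Big\lceil\ln\frac{6NTK}{\delta}\Big\rceil,\qquad h=12\iota,\qquad b'=4800h^2\iota,$$

where $\delta\in(0,1)$ is the failure probability. We use two sampling routines for a vector $x\in\mathbb R^{\mathcal S}$. Each call draws fresh samples from $P_z$.

- $\mathrm{MEAN}_z(x,n)$ returns the average of $x$ over $n$ samples.
- $\mathrm{VAR}_z(x,c,m)$ returns $c^2/m$ plus the average of $(x(s)-x(s'))^2$ over $2\iota m$ independent pairs of independent samples $(s,s')$.

**Algorithm 1: Probabilistic Anchored Value Estimator (PAVE)**

Start from $v=0$ and any policy $\pi$. For each phase $k=0,\dots,K-1$:

1. Set $\eta=2^{-k}/4$, $v^0=v$, $j_0=J$, and $u^0(z)=\eta^2$ for all $z$.
2. Set $g^0=Pv^0$ in the offline problem. Use (2) below in the generative problem.
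3. For $t=0,\dots,T-1$:
   - **Estimate (if $t\ge1$).** Draw $j_t\in\{0,\dots,J\}$ independently with $\Pr[j_t\ge j]=2^{-j}$. Put
   $$\tau(t)=\max\{t'<t:j_{t'}\ge j_t\},\qquad \ell_t=t-\tau(t),\qquad d^t=v^t-v^{\tau(t)}.$$
   For every pair $z$, compute
   $$\begin{aligned}
   V^t(z)&=\mathrm{VAR}_z(d^t,\eta\ell_t,\ell_t),\\
   u^t(z)&=u^{t-1}(z)+V^t(z)/\Lambda,\\
   n^t(z)&=\big\lceil b'\big(\ell_t+V^t(z)/u^t(z)\big)\big\rceil,\\
   g^t(z)&=g^{\tau(t)}(z)+\mathrm{MEAN}_z(d^t,n^t(z))-2\sqrt{\iota u^t(z)/b'}.
   \end{aligned}\tag{1}$$
   - **Update.** Put $q^t=r+\gamma g^t$. For every state $s$, set
   $$v^{t+1}(s)=v^t(s)+\min\Big\{\eta,\ \big(\max_aq^t(s,a)-v^t(s)\big)_+\Big\}.$$
   If $v^{t+1}(s)>v^t(s)$, set $\pi(s)$ to a maximizing action.
4. Set $v=v^T$.

After the last phase, return $(v,\pi)$.

In the generative problem, Step 2 takes $w=1+\lfloor\max v^0-\min v^0\rfloor$, $b=\lceil1000w\iota/\eta^2\rceil$ and $V^0(z)=\mathrm{VAR}_z(v^0,w,w)$. It then sets

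$$g^0(z)=\mathrm{MEAN}_z(v^0,b)-\sqrt{2\iota V^0(z)/b}-w\iota/b.\tag{2}$$

Several components come from earlier work. Recursive differences go back to SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Nested anchors appear in SNVRG (Zhou et al., 2018) and in private optimization (Asi et al., 2021; Arora et al., 2023), and our random levels form a skip list (Pugh, 1990). Monotone underestimates of the value are due to Sidford et al. (2018a,b). Truncated steps with recursive differences are due to Jin et al. (2024), the closest earlier work. Lemma 1 is a form of the total-variance argument of Azar et al. (2013).

What is new is the variance bound for *differences of iterates* in terms of a residual potential, and its combination with nested, equalized sampling. The proof uses the levels only through Lemma 4, so a deterministic dyadic schedule would also work.

## 3. Notation and Assumptions

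Inequalities, products, square roots and the parts $x_\pm=\max\{\pm x,0\}$ of vectors are taken entrywise. Scalars also stand for constant vectors. We write $\mathrm{sp}(x)=\max x-\min x$. The notation $\widetilde O(\cdot)$ hides polylogarithmic factors in $N$, $H$, $1/\epsilon$ and $1/\delta$.

Let $\mathcal T_\pi v=r_\pi+\gamma P_\pi v$. This map is monotone and contracting, so $v\le\mathcal T_\pi v$ implies $v\le v^\pi\le v^*$.

Fix an optimal policy $\pi^*$, which is used only in the analysis. For a vector or matrix indexed by pairs, a subscript $*$ selects the rows $(s,\pi^*(s))$. Define

$$M=(1-\gamma)(I-\gamma P_*)^{-1},\qquad \sigma^2(x)=P(x^2)-(Px)^2.$$

The matrix $M$ is nonnegative and its rows sum to one. The residual and the potential of a vector $v$ are

$$R(v)=r_*+\gamma P_*v-v,\qquad \Phi(v)=\|M\,R(v)_+\|_\infty.$$

Since $R(v)=(I-\gamma P_*)(v^*-v)$, we have

$$v^*-v=H\cdot MR(v)\le H\,\Phi(v).\tag{3}$$

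**Assumption 1 (Cost model).** An arithmetic operation, a random draw, and a call to the generative model each take unit time. Memory is counted in stored numbers.

In the offline problem, alias tables provide unit-time sampling after $O(\mathrm{nnz}(P))$ preprocessing (Vose, 1991). The next assumption is needed only for Corollary 3.

**Assumption 2 (Bounded bias span).** There are a scalar $\rho^*$ and a vector $\psi$ such that $\rho^*+\psi(s)=\max_a\{r(s,a)+P_{s,a}\psi\}$ for all $s$. A number $B\ge\max\{1,\mathrm{sp}(\psi)\}$ is known.

Such $\rho^*$ and $\psi$ exist in every weakly communicating MDP, and $\rho^*$ is the optimal long-run average reward (Puterman, 1994).

## 4. General Convergence Results

We state one theorem for each access model, followed by its main consequence. All proofs are in the appendices.

### 4.1 Convergence for offline problems

**Theorem 1 (Offline problem).** Suppose that Assumption 1 holds and $0<\epsilon<H$. With probability at least $1-\delta$, PAVE returns $(v,\pi)$ such that

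$$v^*-\epsilon\le v\le v^\pi\le v^*.\tag{4}$$

Its running time is

$$O\big(K(\mathrm{nnz}(P)+NH\iota^5)\big)=\widetilde O\Big(\mathrm{nnz}(P)+\frac N{1-\gamma}\Big).$$

**Corollary 1 (Nearly linear time).** If $H\le\mathrm{nnz}(P)/N$, then PAVE solves the offline problem in $\widetilde O(\mathrm{nnz}(P))$ time.

The earlier bounds in Table 1 are nearly linear only for $H$ up to about $\sqrt{\mathrm{nnz}(P)/N}$. We do not claim that the term $NH$ is necessary in the offline problem.

### 4.2 Convergence for generative problems

**Theorem 2 (Generative problem).** Suppose that Assumption 1 holds and $0<\epsilon<H$. PAVE uses $O(N\log(2H))$ memory. With probability at least $1-\delta$, its output satisfies (4), and its running time and number of samples are both

$$O\Big(\frac{NH^3\iota}{\epsilon^2}+NHK\iota^5\Big).$$

Since $H\le H^3/\epsilon^2$, the second term costs at most logarithmic factors. Combining this with the known lower bound determines the complexity of the problem.

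**Corollary 2 (Optimal result for generative problems).** Let $N\ge3$, $H\ge4$ and $0<\epsilon\le H/10$. The worst-case time complexity of finding an $\epsilon$-optimal policy with probability $2/3$ is

$$\widetilde\Theta\Big(\frac{N}{(1-\gamma)^3\epsilon^2}\Big),$$

and it is attained by a model-free algorithm.

## 5. Better Convergence under Bounded Span

The batch size in (2) depends on the observed span of the iterate. PAVE therefore benefits from a small $\mathrm{sp}(v^*)$ with no change to its parameters.

**Theorem 3 (Generative problem with small span).** In Theorem 2, the bound on time and samples can be replaced by

$$O\Big(N\iota\Big(\frac{(1+\mathrm{sp}(v^*))H^2}{\epsilon^2}+\frac{H^2}{\epsilon}\Big)+NHK\iota^5\Big).$$

We apply this through the reduction from average to discounted reward (Jin & Sidford, 2021; Wang et al., 2022).

**Corollary 3 (Average-reward problem).** Suppose that Assumptions 1 and 2 hold and $0<\epsilon\le1$. Run PAVE with $H=2B/\epsilon$ and discounted accuracy $B$. With probability at least $1-\delta$, the returned policy has average reward at least $\rho^*-\epsilon$ from every state. The run takes $\widetilde O(NB/\epsilon^2)$ time and samples, and $\widetilde O(N)$ memory.

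**Remark.** This matches the $\Omega(NB/\epsilon^2)$ sample lower bound of Wang et al. (2022) up to logarithms. Zurek & Chen (2024) attained that sample bound with a model-based method. The model-free method of Lee et al. (2025) has quadratic dependence on the span, although it does not need to know $B$.

## 6. Conclusion

Nested, equalized sampling allows value iteration to run at polylogarithmic amortized cost per state-action pair, apart from one accurate estimate per phase. Up to logarithms, an MDP with a generative model can therefore be solved in the time needed to draw the minimax number of samples, at every accuracy and without storing a model. Our argument compares all iterates with one optimal policy. It does not directly extend to two-player stochastic games, for which we leave the question open.

## A. Missing Proofs for Offline Problems

We begin with six lemmas that apply to both access models. The first two are deterministic.

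**Lemma 1.** If $0\le x\le c$, then $\gamma M\sigma^2(x)_*\le2c\,M(x-\gamma P_*x)_+$.

*Proof.* We have $\gamma MP_*=M-(1-\gamma)I$, so $\gamma MP_*(x^2)\le M(x^2)$. Using $\gamma\ge\gamma^2$ and then $x^2-y^2\le2x(x-y)$,

$$\gamma M\sigma^2(x)_*\le M\big[x^2-(\gamma P_*x)^2\big]\le M\big[2x(x-\gamma P_*x)\big]\le2c\,M(x-\gamma P_*x)_+.\qquad\square$$

The next lemma takes the place of average smoothness in the analysis of PAGE. Its right-hand side is linear in the distance moved.

**Lemma 2.** If $v\le v^*$, then $MR(v)_-\le\Phi(v)$. If $v\le v'\le v^*$, then

$$\gamma M\sigma^2(v'-v)_*\le2\|v'-v\|_\infty\big(\Phi(v)+\Phi(v')\big).$$

*Proof.* By (3), $MR(v)\ge0$. Hence $MR(v)_-\le MR(v)_+\le\Phi(v)$. For $x=v'-v$,

$$x-\gamma P_*x=R(v)-R(v')\le R(v)_++R(v')_-.$$

Now apply Lemma 1, and apply the first claim to $v'$. $\square$

We use Bernstein's inequality in the following form. Take $n$ independent copies of a variable with variance $\sigma^2$ and values in an interval of length $c$. With probability at least $1-2e^{-\iota}$, their average differs from the mean by at most

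$$\sqrt{2\sigma^2\iota/n}+c\iota/n.\tag{5}$$

**Lemma 3.** Let $\mathrm{sp}(x)\le c$, and write $\sigma^2=\sigma^2(x)(z)$. With probability at least $1-2e^{-\iota}$,

$$\sigma^2\le\mathrm{VAR}_z(x,c,m)\le3\sigma^2+2c^2/m.$$

*Proof.* The variable $(x(s)-x(s'))^2$ lies in $[0,c^2]$. Its mean is $2\sigma^2$, so its variance is at most $2c^2\sigma^2$. By (5) with $n=2\iota m$, its average differs from $2\sigma^2$ by at most

$$\sqrt{2\sigma^2c^2/m}+c^2/(2m)\le\sigma^2+c^2/m.$$

Adding $c^2/m$ gives both bounds. $\square$

The *depth* of $t$ is the number of applications of $\tau$ needed to reach $0$.

**Lemma 4.** In each phase, $\sum_{t=1}^{T-1}\ell_t\le\Lambda$. With probability at least $1-2Te^{-\iota}$, every $t<T$ has depth at most $h$.

*Proof.* If $t<t'$ have the same level, then $\tau(t')\ge t$. Thus the intervals $(\tau(t),t]$ belonging to one level are disjoint. There are $J+1$ levels, which gives the first claim.

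Fix $t$ and reveal the levels backwards from $t$. For this argument, replace $j_0$ by an infinite sequence of independent levels at times $0,-1,\dots$. This leaves the positive members of the chain $t,\tau(t),\tau(\tau(t)),\dots$ unchanged, and the depth is their number.

If the current member has level $j<J$, the next member's level is a fresh draw conditioned to be at least $j$. It exceeds $j$ with probability $1/2$. Let $X\sim\mathrm{Bin}(9\iota,1/2)$. Since $J\le2\iota$, the probability that more than $9\iota$ members have level below $J$ is at most

$$\Pr[X<J]\le2^J\,\mathbb E[2^{-X}]\le\big(4(3/4)^9\big)^\iota\le e^{-\iota}.$$

The number $Y$ of times in $\{1,\dots,T-1\}$ with level $J$ satisfies $\mathbb E[2^Y]\le(1+2^{-J})^T\le e$. Hence $\Pr[Y>3\iota]\le e\,8^{-\iota}\le e^{-\iota}$. A union bound over $t$ completes the proof. $\square$

Let $\mathcal E$ be the event that the following hold in all phases:

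- every call to VAR satisfies Lemma 3;
- every call to MEAN satisfies (5), with $c=\eta\ell_t$ in (1) and $c=w$ in (2);
- all depths are at most $h$.

The update rule ensures $0\le d^t\le\eta\ell_t$ on every run. Moreover, the arguments of each call are determined before its samples are drawn. We may therefore condition on the past at each call and take a union bound:

$$\Pr[\mathcal E^c]\le K(4NT+2T)e^{-\iota}\le\delta.$$

All remaining steps of the upper-bound proofs are deterministic on $\mathcal E$.

**Lemma 5 (One phase halves the potential).** Suppose that $\mathcal E$ holds and that a phase starts with $v^0\le\mathcal T_\pi v^0$ and $\Phi(v^0)\le4\eta$. Suppose also that $e^0:=Pv^0-g^0$ satisfies

$$e^0\ge0,\qquad\gamma Me^0_*\le\eta/2.\tag{6}$$

Then the phase ends with $v^T\le\mathcal T_\pi v^T$ for the updated policy, and $\Phi(v^T)\le2\eta$.

*Proof.* **Step 1: estimation error.** Fix $z$ and $t\ge1$, and omit $z$ from the notation. We have

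$$\sigma^2(d^t)\le V^t,\qquad n^t\ge b'V^t/u^t,\qquad n^t\ge b'\ell_t.$$

By (5), the error of MEAN in (1) is at most

$$\sqrt{2\iota u^t/b'}+\eta\iota/b'\le2\sqrt{\iota u^t/b'},$$

where we used $u^t\ge\eta^2$ and $b'\ge4\iota$. Each correction in (1) therefore underestimates $Pd^t$ by an amount in $[0,4\sqrt{\iota u^t/b'}]$.

Sum along the chain from $t$ to $0$. The chain has at most $h$ links, and $u^t$ is nondecreasing in $t$. Hence

$$0\le Pv^t-g^t\le e^0+4h\sqrt{\iota u^{T-1}/b'}=e^0+\sqrt{u^{T-1}/300}\qquad(0\le t<T).\tag{7}$$

Define

$$\xi=\gamma\Big(e^0+\sqrt{u^{T-1}/300}\Big)_*,\qquad E=\|M\xi\|_\infty.$$

**Step 2: the iterates are underestimates.** We show by induction that $v^t\le\mathcal T_\pi v^t$ for the current policy. If the value at $s$ increases and action $a$ is selected, then (7) gives

$$v^{t+1}(s)\le q^t(s,a)\le r(s,a)+\gamma P_{s,a}v^t\le r(s,a)+\gamma P_{s,a}v^{t+1}.$$

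Otherwise the value and the action at $s$ are unchanged, and the inequality persists because $v^{t+1}\ge v^t$. In particular,

$$v^0\le v^1\le\dots\le v^T\le v^*.$$

**Step 3: residuals.** Put $R^t=R(v^t)$ and $\Delta^t=v^{t+1}-v^t$, so that $0\le\Delta^t\le\eta$. Then

$$R^{t+1}=R^t+\gamma P_*\Delta^t-\Delta^t\le R^t+\eta-\Delta^t.$$

There are two cases at a state $s$.

- If $\Delta^t(s)=\eta$, then $R^{t+1}(s)\le R^t(s)$.
- If $\Delta^t(s)<\eta$, then $v^{t+1}(s)\ge q^t(s,\pi^*(s))$. By (7), $\Delta^t(s)\ge R^t(s)-\xi(s)$, and so $R^{t+1}(s)\le\xi(s)+\eta$.

Consequently $R^t\le\max\{R^0,\xi+\eta\}$ throughout the phase. This gives

$$\Phi(v^t)\le5\eta+E\qquad(0\le t\le T).\tag{8}$$

By (3), $v^T-v^0\le v^*-v^0\le4H\eta<T\eta$. Thus the second case occurs at least once at every state. From then on, both cases preserve the bound $R^t(s)\le\xi(s)+\eta$. Hence

$$\Phi(v^T)\le\eta+E.\tag{9}$$

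**Step 4: bounding $E$.** Lemma 2 and (8) give

$$\gamma M\sigma^2(d^t)_*\le4\eta\ell_t(5\eta+E).$$

Lemmas 3 and 4 give

$$u^{T-1}\le\eta^2+\frac1\Lambda\sum_{t=1}^{T-1}\big(3\sigma^2(d^t)+2\eta^2\ell_t\big)\le3\eta^2+\frac3\Lambda\sum_{t=1}^{T-1}\sigma^2(d^t).$$

Combining these bounds and using $\sum_t\ell_t\le\Lambda$ again,

$$\gamma^2Mu^{T-1}_*\le3\eta^2+12\eta(5\eta+E)\le75\max\{\eta,E\}^2.$$

Each row of $M$ is a probability vector. Jensen's inequality and (6) therefore yield

$$E\le\frac\eta2+\sqrt{\frac{75}{300}}\max\{\eta,E\}=\frac\eta2+\frac12\max\{\eta,E\}.$$

This forces $E\le\eta$. The claim now follows from (9). $\square$

**Lemma 6 (Cost of one phase).** Apart from computing $g^0$, a phase takes $O(NH\iota^5)$ time and samples, and $O(N\log(2H))$ memory.

*Proof.* Fix a pair $z$. On every run, $V^t\le\eta^2\ell_t^2+\eta^2\ell_t\le2T\eta^2\ell_t$. By Lemma 4, $u^{T-1}\le(1+2T)u^0$. Since $1-1/x\le\ln x$,

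$$\sum_{t=1}^{T-1}\frac{V^t}{u^t}=\Lambda\sum_{t=1}^{T-1}\frac{u^t-u^{t-1}}{u^t}\le\Lambda\ln(1+2T).$$

The calls to MEAN thus use at most $T+b'\Lambda(1+\ln(1+2T))$ samples. The calls to VAR use at most $4\iota\Lambda$. Both quantities are $O(H\iota^5)$.

Each sample is processed in constant time and then discarded. For each $j\le J$, it suffices to store the latest triple $(t,v^t,g^t)$ with $j_t\ge j$. This takes $O(NJ)$ memory and at most $O(NJ)$ time per step, which is within the claimed bounds. $\square$

### A.1 Proof of Theorem 1 and Corollary 1

Assume $\mathcal E$. We claim that after $k$ phases,

$$v\le\mathcal T_\pi v,\qquad\Phi(v)\le2^{-k}.\tag{10}$$

For $k=0$ this holds because $v=0$ and $0\le r\le1$. In the offline problem $e^0=0$, so (6) holds and Lemma 5 gives the induction step.

At $k=K$, (3) and (10) give $v\le v^\pi\le v^*$ and $v^*-v\le H2^{-K}\le\epsilon$. This is (4).

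Building the alias tables takes $O(\mathrm{nnz}(P))$ time, as does each of the $K$ exact products. Lemma 6 bounds the remaining cost. Corollary 1 is the case $NH\le\mathrm{nnz}(P)$. $\square$

## B. Missing Proofs for Generative Problems

Only the estimate at the start of a phase changes.

**Lemma 7.** Suppose that $\mathcal E$ holds, $0\le v^0\le v^*$ and $\Phi(v^0)\le1$. Then the estimate (2) satisfies (6).

*Proof.* Lemma 3 gives $\sigma^2(v^0)\le V^0\le3\sigma^2(v^0)+2w$. Together with (5), this shows that

$$0\le e^0\le2\sqrt{2\iota V^0/b}+2w\iota/b.$$

Let $x=v^0-\min v^0$. Then $0\le x\le w$ and $\sigma^2(x)=\sigma^2(v^0)$. Moreover,

$$x-\gamma P_*x=r_*-R(v^0)-(1-\gamma)\min v^0\le1+R(v^0)_-.$$

Lemmas 1 and 2 give $\gamma M\sigma^2(v^0)_*\le2w(1+\Phi(v^0))\le4w$. Hence $\gamma^2MV^0_*\le14w$. By Jensen's inequality, $b\ge1000w\iota/\eta^2$ and $\eta\le1/4$,

$$\gamma Me^0_*\le2\sqrt{\frac{28w\iota}{b}}+\frac{2w\iota}{b}\le2\sqrt{0.028}\,\eta+0.002\,\eta^2\le\frac\eta2.\qquad\square$$

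### B.1 Proof of Theorem 2

Assume $\mathcal E$. The iterates are always nonnegative, so (10) supplies the hypotheses of Lemma 7. That lemma supplies (6). Lemma 5 then proves (10) by induction as before, and (4) follows.

In phase $k$ we have $0\le v^0\le v^*\le H$, so $w\le2H$. Computing (2) costs $O(Nw\iota4^k)$ time and samples, and $O(N)$ memory. Since $2^K<2H/\epsilon$, these costs sum to $O(NH^3\iota/\epsilon^2)$. Adding the bound of Lemma 6 for $K$ phases completes the proof. $\square$

### B.2 Proof of Corollary 2

The upper bound is Theorem 2. The lower bound is the standard argument of Azar et al. (2013). We include it to confirm that it covers policies and the stated range of $\epsilon$.

Let $\theta=10\epsilon/H\le1$. Take an absorbing state with reward $0$, and $\lfloor(N-1)/2\rfloor$ other states with two actions each. If $N$ is even, duplicate the absorbing state's action.

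At each nonabsorbing state, both actions have reward $1$ and either stay in place or move to the absorbing state. Their exit probabilities are $1/H$ and $(1+\theta)/H$. Since $\gamma\ge3/4$, the values of the two choices differ by

$$\frac H{1+\gamma}-\frac H{1+\gamma+\gamma\theta}\ge\frac{H\theta}8>\epsilon.$$

An $\epsilon$-optimal policy must therefore choose the better action at every such state.

Fix one such state, and compare this MDP with the one in which its two actions are swapped. Both exit probabilities lie in $[1/H,1/2]$, so each sample at that state contributes at most $2\theta^2/H$ to the Kullback–Leibler divergence. Samples at other states contribute nothing.

A correct algorithm chooses the first action with probability at least $2/3$ in one MDP and at most $1/3$ in the other. By the chain rule and Pinsker's inequality, it draws $\Omega(H/\theta^2)$ samples at that state in expectation in the original MDP. Summing over states gives $\Omega(NH^3/\epsilon^2)$ samples, and hence at least that much time. $\square$

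## C. Missing Proofs under Bounded Span

### C.1 Proof of Theorem 3

By (3) and (10), phase $k$ starts with $0\le v^*-v^0\le H2^{-k}$. Hence $w\le1+\mathrm{sp}(v^*)+H2^{-k}$. The total cost of the estimates (2) is

$$O\Big(N\iota\sum_{k<K}\big(1+\mathrm{sp}(v^*)+H2^{-k}\big)4^k\Big)=O\Big(N\iota\Big(\frac{(1+\mathrm{sp}(v^*))H^2}{\epsilon^2}+\frac{H^2}\epsilon\Big)\Big).$$

The rest of the proof of Theorem 2 is unchanged. $\square$

### C.2 Proof of Corollary 3

Shift $\psi$ so that $0\le\psi\le B$, and let $\mathcal T$ be the discounted Bellman optimality operator. We have

$$\gamma P\psi\le P\psi,\qquad\gamma P(\psi-B)\ge P(\psi-B),\qquad1+\gamma H=H.$$

Assumption 2 therefore gives

$$\mathcal T(H\rho^*+\psi)\le H\rho^*+\psi,\qquad\mathcal T(H\rho^*+\psi-B)\ge H\rho^*+\psi-B.$$

Iterating the monotone contraction $\mathcal T$ shows that $\|v^*-H\rho^*\|_\infty\le B$. In particular, $\mathrm{sp}(v^*)\le2B$.

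Apply Theorem 3 with accuracy $B<H=2B/\epsilon$. The cost is

$$\widetilde O\big(N(H^2/B+H)\big)=\widetilde O(NB/\epsilon^2),$$

and the output satisfies $v^\pi\ge v^*-B\ge H\rho^*-2B$.

Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. It is a stochastic matrix with $P_\pi^\infty P_\pi=P_\pi^\infty$. The vector of average rewards of $\pi$ is therefore

$$P_\pi^\infty r_\pi=P_\pi^\infty(I-\gamma P_\pi)v^\pi=\frac1HP_\pi^\infty v^\pi\ge\rho^*-\frac{2B}H=\rho^*-\epsilon.\qquad\square$$
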